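\documentclass{llncs}
\usepackage{amsmath,amssymb}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\{0,1\}^*}
\def\Y{\{0,1\}}
\def\N{\mathbb N}
\def\NN{\mathcal N}
\def\PP{\mathcal P}
\def\QQ{\mathcal Q}
\def\err{\operatorname{err}}

\begin{document}
\title{On the exact sample complexity of computable pattern recognition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ryabko proved that the number of examples which a computable predictor needs
to reach error $0.05$ on all labelling functions of length at most $k$ has no
computable bound. We determine this number, for every error level below $1/2$:
it is $B(k\pm O(1))$, where $B$ is the busy beaver function. More generally,
for predictors that receive $k$ and $a(k)$ bits of advice it is
$B(k-a(k)\pm O(1)\mid k)$. The lower bounds hold for every individual sample,
and random bits save at most $O(\log k)$ in the argument of $B$.

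We then characterize the oracles relative to which a computable bound exists.
Any such bound can be made linear in the length of the target, up to an additive
term depending only on the size of the objects. This term cannot be removed:
for each computable rate from the linear one upwards, there is an oracle for
which that rate is essentially optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}
In pattern recognition one is shown some objects together with their labels,
say images and the letters written on them, and has to label new objects.
The objects are drawn independently from an unknown distribution, and the labels
are given by an unknown function $\eta$. If $\eta$ has a program of length at
most $k$, then it lies in a class of VC dimension at most $k$, and $O(k)$
examples suffice for any fixed accuracy and confidence \cite{occam}.

The predictor behind this bound is not computable, and Ryabko \cite{rya} showed
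that this matters. His main theorem says that for each computable predictor and
each total recursive $\beta$ there are a labelling function $\eta$, of some
length $k$, and a number $n>\beta(k)$, such that the error exceeds $0.05$ after
any $n$ examples. He also showed that a predictor which merely memorizes has
finite sample complexity for each $k$. These results do not give the rate of
growth, nor do they say how much non-computable information a predictor needs in
order to do better.

In this work we address both questions. Let $B(d\mid k)$ be the largest number
that a program of length at most $d$ outputs on input $k$. We show that if the
predictor is given $k$ and $a(k)\le k$ bits of arbitrary advice, then the best
possible sample complexity is
\[
 B\bigl(k-a(k)\pm O(1)\mid k\bigr).
\]
With fewer examples the error stays close to $1/2$, however the examples are
chosen. The case $a=0$ gives Ryabko's theorem with the optimal rate and the
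optimal constant. His conclusion persists whenever $k-a(k)\to\infty$, and it
also holds relative to almost every oracle.

To see how far it extends, we consider arbitrary oracles and use an equivalence
between pattern recognition and data compression. We characterize the oracles
that allow a computable bound on the sample complexity. Each of them allows a
\emph{linear} bound if the size of the objects is computably bounded in $k$.
Without this restriction there is a strict hierarchy. For example, relative to
some oracle $O(k^2)$ examples suffice and $o(k^2)$ do not.

Of the later work, the closest to \cite{rya} is that of Soloveichik \cite{sol}.
For targets defined on all strings, he shows that a computable learner which
decides when to stop sampling has no distribution-free bound, even for one fixed
target. In the setting of \cite{rya} such bounds exist, and the issue is their
size. The theory of computable PAC learning \cite{aga,ste,drk} characterizes the
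learnability of one fixed class. The uncomputable growth found in \cite{drk} is
in the accuracy parameter and concerns proper learners, whereas here the accuracy
is fixed and any hypothesis is allowed. Legg \cite{legg} proved that predicting
in the limit all sequences of complexity at most $k$ takes a predictor of
complexity between $k-O(1)$ and $k+O(\log k)$. Our trade-off gives the cost, in
examples, of every amount of advice below this threshold.

Another related line of work studies oracles slightly weaker than the completions
of Peano arithmetic (PA). Greenberg, Miller and Nies \cite{gmn} showed that an
oracle can compress every string to its prefix complexity without computing such
a completion. Two of their arguments are the starting points for
Section~\ref{sec:tight}, as indicated there.

\section{Preliminaries}\label{sec:pre}
We identify $\X$ with $\N=\{0,1,\dots\}$, ordering strings first by length and
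then lexicographically. We write $\Lambda$ for the empty string, $|x|$ for the
length of $x$, and $x^i$ for its $i$th symbol; $\log$ is to base $2$. To
\emph{pad} a string $p$ to a length $m>|p|$ is to replace it by $0^{m-|p|-1}1p$.

Fix a partial recursive function $U(p,x)$ which is optimal in the usual sense:
for each partial recursive $V$ there is a string $v$ such that $U(vp,x)$ and
$V(p,x)$ coincide as partial functions. Kolmogorov complexity \cite{livi} is
defined by $C(y\mid x):=\min\{|p|:U(p,x)=y\}$ and $C(y):=C(y\mid\Lambda)$.
The sets
\[
 T_k:=\{y:C(y)\le k\}
\]
are recursively enumerable (r.e.) uniformly in $k$, and $|T_k|<2^{k+1}$.

The \emph{busy beaver functions} (see e.g.\ \cite{and}) are
\[
 B(d):=\max\{M:C(M)\le d\},\qquad B(d\mid k):=\max\{M:C(M\mid k)\le d\},
\]
where $\max\emptyset:=0$. The function $B$ eventually exceeds each total
recursive function. For every total recursive $f$ there is $c$ such that
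\begin{equation}\label{eq:f}
 C(M\mid k)\le d\quad\text{implies}\quad f(M,k)\le B(d+c\mid k).
\end{equation}
For every integer $e$ there is $c$ such that, for all $k$,
\begin{equation}\label{eq:cond}
 B(k-c)\le B(k+e\mid k)\le B(k+c).
\end{equation}
The first inequality holds since $C(M\mid k)\le C(M)+O(1)$. The second holds
since a program padded to length $k+e+1$ determines $k$.

The learning model is that of \cite{rya}. A \emph{labelling function} is a partial
recursive function $\eta$ with values in $\Y$ whose domain is $X_t:=\Y^t$ for some
$t=t(\eta)\ge1$. Its \emph{length} is $l(\eta):=\min\{|p|:U(p,\cdot)=\eta\}$.
We identify $\eta$ with its table of values, a string of length $2^t$. A program
for $\eta$ yields $t$ (by dovetailing) and then the table, and the table yields
$\eta$. So there is a constant $c_0$ with
\[
 |l(\eta)-C(\eta)|\le c_0 .
\]

A \emph{sample} of size $n\ge0$ from $X_t$ is a sequence
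$z=(x_1,y_1,\dots,x_n,y_n)$ with $x_i\in X_t$ and $y_i\in\Y$. It is
\emph{labelled by} $\eta$, or $\eta$ \emph{agrees} with it, if $y_i=\eta(x_i)$ for
all $i$. A \emph{predictor} $\phi$ assigns a label $\phi(z,x)$ to every sample $z$
from $X_t$ and every $x\in X_t$, for all $t$. It is \emph{computable} if a single
algorithm computes it, and \emph{$A$-computable} if a single algorithm with oracle
$A$ does. The \emph{pointwise} predictor outputs $y_i$ for the first $i$ with
$x_i=x$, and $0$ if there is no such $i$. The error under the uniform distribution is
\[
 \err(\phi,z,\eta):=2^{-t}\,|\{x\in X_t:\phi(z,x)\ne\eta(x)\}|.
\]

A \emph{method with advice} $a:\N\to\N$ is a sequence of predictors
$(\phi^k)_{k\in\N}$ such that $\phi^k(z,x)=\Phi(k,w_k,z,x)$ for some partial
recursive $\Phi$ and some strings $w_k$ with $|w_k|\le a(k)$. The strings $w_k$ are
arbitrary, and $\Phi$ need not halt on other advice.

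Oracles are points of the Cantor space, which carries the uniform measure $\mu$.
A class of oracles is \emph{effectively closed} if its complement is the union of
an r.e.\ family of cylinders. By compactness, if such a class is empty then this is
eventually seen from the enumeration. Thus emptiness is an r.e.\ property.

\section{Main results}\label{sec:main}
Let $\epsilon,\delta\in(0,1)$. The \emph{sample complexity}
$N(\phi,\eta,\delta,\epsilon)$ is the least $n$ (or $\infty$ if there is none) with
the following property. For every distribution $P$ on $X_{t(\eta)}$, a sample $z$
of $n$ independent objects drawn from $P$ and labelled by $\eta$ satisfies
$P\{x:\phi(z,x)\ne\eta(x)\}\le\epsilon$ with probability at least $1-\delta$. Put
\[
 \NN_\phi(k,\delta,\epsilon):=\max\{N(\phi,\eta,\delta,\epsilon):l(\eta)\le k\}.
\]
All our upper bounds rest on Occam's razor.

\begin{proposition}[\cite{occam}]\label{th:occam}
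Let $H$ be a set of functions on $X_{t(\eta)}$. Suppose that for each sample $z$
labelled by $\eta$ the function $\phi(z,\cdot)$ belongs to $H$ and agrees with $z$.
Then $N(\phi,\eta,\delta,\epsilon)\le\lceil(\ln|H|+\ln\frac1\delta)/\epsilon\rceil$.
\end{proposition}
\begin{proof}
The probability that some member of $H$ with error above $\epsilon$ agrees with
$n$ examples is at most $|H|e^{-\epsilon n}$. \qed
\end{proof}

For an integer $M\ge1$, call $\eta$ \emph{$M$-hard} for $\phi$ if
\[
 \Bigl|\err(\phi,z,\eta)-\frac12\Bigr|\le\frac1M
\]
for \emph{every} sample $z$ from $X_{t(\eta)}$ of size at most $M$. This covers
samples chosen by an active learner, or by a teacher who knows $\eta$.
Our main result is the following.

\begin{theorem}\label{th:main}
Let $a$ be a total recursive function with $a(k)\le k$.
\begin{enumerate}
\item[(i)] For every method $(\phi^k)$ with advice $a$ there is $c$ such that,
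whenever $M:=B(k-a(k)-c\mid k)$ is positive, some labelling function of length at
most $k$ is $M$-hard for $\phi^k$.
\item[(ii)] There is a method $(\phi^k)$ with advice $a$ such that for all
$\epsilon,\delta\in(0,1)$ there is $c$ with
$\NN_{\phi^k}(k,\delta,\epsilon)\le B(k-a(k)+c\mid k)$ for all $k$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{th:cor}
Let $0<\epsilon<1/2$ and $0<\delta<1$.
\begin{enumerate}
\item[(i)] For every method with advice $a$ as above there is $c$ such that
$\NN_{\phi^k}(k,\delta,\epsilon)\ge B(k-a(k)-c\mid k)$ for all $k$.
\item[(ii)] For every computable predictor $\phi$ there is $c$ such that, for all
large $k$, some labelling function of length at most $k$ is $B(k-c)$-hard for
$\phi$, and $\NN_\phi(k,\delta,\epsilon)>B(k-c)$. For the pointwise predictor,
$\NN_\phi(k,\delta,\epsilon)\le B(k+O(1))$.
\end{enumerate}
\end{corollary}

Theorem~1 of \cite{rya} follows by taking $n=B(k-c)$ with $k$ large. The constant
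$1/2$, which replaces $0.05$, is optimal: the predictor that always outputs $y_1$
has error at most $1/2$ if the first example carries the majority label.
By \eqref{eq:f}, the lower bound eventually exceeds each total recursive function
of $k$ as soon as $k-a(k)\to\infty$, however slowly.

An unlimited supply of random bits gives little help either.

\begin{theorem}\label{th:rand}
Let $\Gamma$ be an oracle machine and let $M_k:=B(k-\lceil3\log k\rceil)$. For all
large $k$ there is a labelling function $\eta_k$ of length at most $k$ such that
\[
 \mu\{A:\Gamma^A\text{ is a predictor for which $\eta_k$ is not $M_k$-hard}\}
 \le 2/k^2 .
\]
Hence for almost every $A$, each $A$-computable predictor has an $M_k$-hard
labelling function of length at most $k$ for all large $k$.
\end{theorem}

The lower bounds use a counting lemma of the ``no free lunch'' type. The target
simulates the predictor and searches for a labelling supplied by the lemma; this
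way of diagonalizing also appears in \cite{sol,aga}.

\begin{lemma}\label{th:count}
For every predictor $\phi$ and every $M\ge1$, all but a fraction $2^{-M}$ of the
functions $X_{4M}\to\Y$ are $M$-hard for $\phi$.
\end{lemma}
\begin{proof}
Put $t:=4M$ and choose $\eta$ uniformly at random. For a fixed sample $z$, with
fixed labels, $\err(\phi,z,\eta)$ is the mean of $2^t$ independent fair bits. By
Hoeffding's inequality it differs from $1/2$ by more than $1/M$ with probability
at most $2\exp(-2^{t+1}/M^2)$. This is at most $2^{1-32M^2}$, since
$2^t\ge(2M)^4$. There are fewer than $2^{(t+1)M+1}$ samples of size at most $M$.
So $\eta$ fails to be $M$-hard with probability at most
$2^{M+2-28M^2}\le2^{-M}$. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:main}.}
(i) Let $\Phi$ and $(w_k)$ define the method. Define a partial recursive function
$V(u,x)$ as follows. Read a prefix $1^j0$ of $u$ and put $k:=|u|+j$. Interpret the
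next $a(k)+1$ symbols as a padded string $w$, and the remaining ones as a padded
string $p$. Compute $M:=U(p,k)$. Run $\Phi(k,w,\cdot,\cdot)$ on all samples of size
at most $M$ and all objects from $X_{4M}$. From the results find the first function
$\eta$ on $X_{4M}$ that is $M$-hard. Output $\eta(x)$ if $x\in X_{4M}$. Diverge if
$x\notin X_{4M}$ or if any step fails.

Let $v$ be such that $U(vu,x)=V(u,x)$, and put $j:=|v|$ and $c:=2j+3$. Suppose that
$M=B(k-a(k)-c\mid k)$ is positive. Then $M=U(p,k)$ for some $p$ with
$|p|\le k-a(k)-2j-3$. Let $u$ consist of $1^j0$, then $w_k$ padded to length
$a(k)+1$, then $p$ padded to length $k-a(k)-2j-2$. We have $|u|=k-j$, so $V$
recovers $k$, $w_k$ and $M$. The runs of $\Phi$ halt because $\phi^k$ is a
predictor, and the search succeeds by Lemma~\ref{th:count}. Thus $vu$ is a program
of length $k$ for a function that is $M$-hard for $\phi^k$.

(ii) It is standard to use the number of halting programs as advice (compare
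\cite[Lemma~4.2]{legg}), and to relate its leading digits to busy beaver numbers
\cite{vs}. We give the predictor only the \emph{last} digits of such a count. Long
objects will supply the leading ones.

Write $a:=a(k)$ and $T:=T_{k+c_0}$. Let $T[s]$ be the part of $T$ enumerated in $s$
steps. The advice $w_k$ is the residue of $|T|$ modulo $2^a$, written with $a$ bits.
On objects of length $t$, the predictor $\phi^k$ finds the least $s\ge t$ with
\[
 |T[s]|\equiv|T|\pmod{2^a}.
\]
Such an $s$ exists, since eventually $T[s]=T$. The predictor uses the first table of
length $2^t$ in $T[s]$ that agrees with the sample. If there is none, it acts as the
pointwise predictor.

Let $q:=\lfloor|T|/2^a\rfloor<2^{k-a+c_0+1}$, and let $s_0$ be the least number with
$|T[s_0]|\ge q2^a$. It can be computed from $q$ and $k$, so
$C(s_0\mid k)\le k-a+O(1)$. Let $l(\eta)\le k$, so that $\eta\in T$, and let
$t=t(\eta)$. If $t\ge s_0$, then
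\[
 q2^a\le|T[s]|\le|T|<(q+1)2^a,
\]
and the congruence forces $T[s]=T$. In this case Proposition~\ref{th:occam} applies
with $H\subseteq T$. If $t<s_0$, it applies with the set of all $2^{2^t}$ functions
on $X_t$. Hence
\[
 \NN_{\phi^k}(k,\delta,\epsilon)\le
 \bigl\lceil(2^{s_0}+k+c_0+1+\ln\tfrac1\delta)/\epsilon\bigr\rceil .
\]
For fixed $\epsilon$ and $\delta$ this is bounded by a total recursive function of
$s_0$ and $k$, so \eqref{eq:f} completes the proof. \qed

\medskip
\noindent\emph{Proof of Corollary~\ref{th:cor}.}
Fix an integer $M_0>1/(\frac12-\epsilon)$. If $\eta$ is $M$-hard for $\phi$ and
$M\ge M_0$, then the uniform distribution shows that
$N(\phi,\eta,\delta,\epsilon)>M$. By \eqref{eq:f} there is $c'$ such that
$B(d\mid k)\ge B(d-c'\mid k)+M_0$ whenever $B(d-c'\mid k)>0$. So (i) follows from
Theorem~\ref{th:main}(i) on increasing the constant by $c'$. The lower bounds in
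(ii) follow from the case $a=0$ and \eqref{eq:cond}. For the pointwise predictor,
Proposition~\ref{th:occam} bounds $N(\phi,\eta,\delta,\epsilon)$ by a recursive
function of $t(\eta)$, and the value of this function has complexity at most
$l(\eta)+O(1)$. \qed

\medskip
\noindent\emph{Proof of Theorem~\ref{th:rand}.}
Put $M:=M_k$ and $j:=\lceil2\log k\rceil$. Let $\mathcal U$ be the class of oracles
with which $\Gamma$ outputs a label on all samples of size at most $M$ and all
objects from $X_{4M}$. If $\mu(\mathcal U)=0$, any $\eta_k$ will do. Otherwise choose
an integer $q$ with $0\le q<2^j$ and
\[
 q2^{-j}<\mu(\mathcal U)\le(q+1)2^{-j}.
\]
Given $M$, $j$ and $q$, we can find finitely many disjoint cylinders in
$\mathcal U$, of total measure above $q2^{-j}$, each of which determines all these
computations. By Lemma~\ref{th:count} and averaging, some function on $X_{4M}$ is
$M$-hard on all of these cylinders except for some of total measure at most
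$2^{-M}$. Let $\eta_k$ be the first such function. For large $k$ we have
\[
 l(\eta_k)\le C(M)+j+2\log j+O(1)\le k,
\]
and the exceptional oracles have measure at most $2^{-j}+2^{-M}\le2/k^2$. The last
assertion follows from the Borel--Cantelli lemma, as there are countably many
machines. \qed

\section{On tightness of the negative results}\label{sec:tight}
We have seen that the rate and the error level in Theorem~\ref{th:main} cannot be
improved. We now ask how far the assumption of computability can be relaxed, that
is, which oracles allow a recursive bound on $\NN_\phi$.

Put $J(e):=U(e,\Lambda)$. Call a string $\sigma$ \emph{consistent} if
$\sigma^e=J(e)$ whenever $1\le e\le|\sigma|$ and $J(e)$ is defined and is a single
bit. The oracles that compute an infinite sequence with consistent prefixes are
known to be those that compute a completion of PA. Pattern recognition needs less:
for each length, a short list of strings one of which is consistent.

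Such lists are conveniently described in terms of data compression. A
\emph{compressor} is a total function $\psi:\X\to\X$ that is injective on the strings
of each length. (In contrast to \cite{rya}, the decoder is told the length.)

\begin{theorem}\label{th:char}
For any oracle $A$ the following are equivalent.
\begin{enumerate}
\item[(i)] For some $A$-computable predictor $\phi$, some $\epsilon<1/2$ and some
$\delta<1$, the function $\NN_\phi(\cdot,\delta,\epsilon)$ has a total recursive
upper bound.
\item[(ii)] There are an $A$-computable compressor $\psi$ and a total recursive $g$
such that for every $m$ some consistent $\sigma\in\Y^m$ satisfies
$|\psi(\sigma)|\le g(C(m))$.
\item[(iii)] There are an $A$-computable predictor $\phi$ and a total recursive $G$
such that for all $\eta$, $\epsilon$ and $\delta$
\[
 N(\phi,\eta,\delta,\epsilon)\le
 \bigl\lceil\bigl(l(\eta)+G(C(t(\eta)))+\ln\tfrac1\delta\bigr)/\epsilon\bigr\rceil .
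\]
\end{enumerate}
If these conditions hold, then for each nondecreasing unbounded total recursive $h$
some $A$-computable predictor satisfies the bound in (iii) with $h(t(\eta))+O(1)$ in
place of $G(C(t(\eta)))$.
\end{theorem}

For example, let $f$ be any increasing total recursive function and take
$h(t):=\min\{k:f(k)\ge t\}$. We see that an oracle which gives any recursive bound at
all also learns the functions with $l(\eta)\le k$ and $t(\eta)\le f(k)$ from $O(k)$
examples. The next theorem shows that the restriction on $t(\eta)$ is necessary.

\begin{theorem}\label{th:hier}
Let $\beta$ be a nondecreasing total recursive function with $\beta(k)\ge k$. There
is an oracle $A$ such that, for all $0<\epsilon<1/2$ and $0<\delta<1$,
\begin{enumerate}
\item[(i)] some $A$-computable predictor $\phi$ satisfies, for all $k$,
\[
 \NN_\phi(k,\delta,\epsilon)\le
 \bigl\lceil(2\beta(k+c_0)+3+\ln\tfrac1\delta)/\epsilon\bigr\rceil;
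\]
\item[(ii)] every $A$-computable predictor $\phi$ satisfies, for infinitely many $k$,
\[
 \NN_\phi(k+\lceil\log k\rceil,\delta,\epsilon)\ge\beta(k)-\log k .
\]
\end{enumerate}
\end{theorem}

In particular, for each rational $\alpha\ge1$ there is an oracle relative to which
sample complexity $O(k^\alpha)$ is attainable and $o(k^\alpha)$ is not.

Both proofs pass through compression. For a compressor $\psi$ put
\[
 R_\psi(k):=\max\{|\psi(y)|:y\in T_k\}.
\]
The reduction in \cite{rya} saves a constant fraction of the length of a table. We
need codes whose length does not depend on the size of the table at all. To get them
we apply the packing argument of Benedek and Itai \cite{bi} to the Hadamard code.

\begin{lemma}\label{th:comp}
Let $A$ be an oracle.
\begin{enumerate}
\item[(i)] For each $A$-computable compressor $\psi$ there is an $A$-computable
predictor $\phi$ such that
$\NN_\phi(k,\delta,\epsilon)\le\lceil(R_\psi(k+c_0)+1+\ln\frac1\delta)/\epsilon\rceil$
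for all $k,\epsilon,\delta$.
\item[(ii)] For each $A$-computable predictor $\phi$ and all $\epsilon<1/2$,
$\delta<1$, there are an $A$-computable compressor $\psi$ and a constant $c$ such
that $R_\psi(k)\le\NN_\phi(k+c,\delta,\epsilon)+c$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Among the tables that agree with the sample, use the one with the first
$\psi$-code (output $0$ if there are none). Proposition~\ref{th:occam} applies with
$|H|<2^{|\psi(\eta)|+1}$.

(ii) Increasing $\epsilon$ and $\delta$ slightly, we may assume that they are
rational. For $y\in\Y^m$, $m\ge1$, define $\chi_y(x):=\sum_ix^iy^i\bmod2$ on $X_m$.
Then $l(\chi_y)\le C(y)+O(1)$. Let $L_{n,m}$ be the set of those $y\in\Y^m$ for which
$\err(\phi,z,\chi_y)\le\epsilon$ holds for at least a fraction $1-\delta$ of the
samples $z$ of size $n$ labelled by $\chi_y$. This finite set is $A$-computable from
$n$ and $m$.

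The functions $(-1)^{\chi_y}$ are orthonormal under the uniform distribution. If
$f:X_m\to\Y$ differs from $\chi_y$ on at most a fraction $\epsilon$ of $X_m$, then
the inner product of $(-1)^f$ and $(-1)^{\chi_y}$ is at least $1-2\epsilon$. By
Parseval's identity, for a given $f$ this happens for at most $(1-2\epsilon)^{-2}$
strings $y$. A tuple $x_1,\dots,x_n$ has at most $2^n$ labellings, so on this tuple
$\phi$ succeeds for at most $2^n(1-2\epsilon)^{-2}$ strings $y$. Averaging over the
tuples gives
\[
 |L_{n,m}|\le\gamma2^n,\qquad\gamma:=(1-\delta)^{-1}(1-2\epsilon)^{-2}.
\]
List $L_{0,m},L_{1,m},\dots,L_{m,m}$ and then the rest of $\Y^m$, omitting
repetitions. Let $\psi(y)$ be the position of $y$ in this list, counted from $0$, and
let $\psi(\Lambda):=\Lambda$. Put $n:=N(\phi,\chi_y,\delta,\epsilon)$. If $n\le m$,
then $y\in L_{n,m}$ and the position is below $\gamma2^{n+1}$. Otherwise it is below
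$2^m<2^n$. In both cases $|\psi(y)|\le n+O(1)$. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:char}.}
All recursive bounds may be assumed nondecreasing. Since
$C(t(\eta))\le l(\eta)+O(1)$, (iii) implies (i).

\emph{(i) implies (ii).} The division into two cases below adapts the proof of
\cite[Proposition~2.8]{gmn}, which concerns martingales. By Lemma~\ref{th:comp}
there are an $A$-computable compressor $\psi$ and a total recursive $\beta$ with
$R_\psi\le\beta$. Call a string \emph{refuted at step $s$} if the first $s$ steps of
an enumeration of the graph of $J$ show it to be inconsistent. Let $\sigma(m,s)$ be
the first string of length $m$ that is not refuted at step $s$. Let $K$ be the
halting set, and for $i\in K$ let $s_i$ be the step at which $i$ is enumerated.

Suppose that $i\in K$, $i\le j$ and $C(m)\le j$. Then $\sigma(m,s_i)$ can be computed
from $1^i0p$, where $p$ is a shortest program for $m$. So its complexity is at most
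$2j+c$ for a fixed $c$, and
\begin{equation}\label{eq:list}
 \sigma(m,s_i)\in D_{j,m}:=\{\sigma\in\Y^m:|\psi(\sigma)|\le\beta(2j+c)\}.
\end{equation}
Call a pair $(j,m)$ \emph{bad} if $C(m)\le j$ and $D_{j,m}$ contains no consistent
string. If for some $j_0$ there are no bad pairs with $j\ge j_0$, then (ii) holds with
$g(j):=\beta(2\max(j,j_0)+c)$.

Otherwise $A$ computes $K$. Indeed, given $i$, search for $j\ge i$, $m\in T_j$ and
$s$ such that all members of $D_{j,m}$ are refuted at step $s$. The search ends,
because there is a bad pair with $j\ge i$. If $i\in K$, then \eqref{eq:list} gives
$s_i<s$, so $s$ steps of the enumeration decide whether $i\in K$. Using $K$ we can
find the first consistent string of each length. The compressor which maps these
strings to $\Lambda$ and leaves the others unchanged satisfies (ii) with $g=0$.

\emph{(ii) implies (iii).} Choose a total recursive $e(p,i)\ge1$ such that
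$J(e(p,i))$ is the $i$th symbol of $U(p,\Lambda)$ whenever this symbol exists. Let
$b$ be such that $C(y)\le|y|+b$ for all $y$. Let $m(t)$ be any total recursive
function with
\[
 m(t)\ge m_0(t):=\max\{e(p,i):|p|\le2^t+b,\ 1\le i\le2^t\}.
\]
A pair $(\sigma,p)$ with $|\sigma|=m(t)$ and $|p|\le2^t+b$ \emph{describes} the table
of length $2^t$ whose $i$th symbol is $\sigma^{e(p,i)}$. The \emph{cost} of a table is
the least value of $2|\psi(\sigma)|+|p|$ over its descriptions. Any consistent
$\sigma$ of length $m(t)$, together with a shortest program for the table of $\eta$,
describes $\eta$. So the cost is finite and $A$-computable, and the cost of $\eta$ is
at most $l(\eta)+c_0+2g(C(m(t)))$, where $t=t(\eta)$. The number of tables of length
$2^t$ and cost at most $r$ is at most $\sum_{u\ge0}2^u2^{r-2u+1}=2^{r+2}$.

Let $\phi$ use a cheapest table that agrees with the sample (and output $0$ if there
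is none). Proposition~\ref{th:occam} gives
\[
 N(\phi,\eta,\delta,\epsilon)\le
 \bigl\lceil\bigl(l(\eta)+2g(C(m(t)))+c_0+2+\ln\tfrac1\delta\bigr)/\epsilon\bigr\rceil .
\]
Taking $m=m_0$ we obtain (iii), since $C(m_0(t))\le C(t)+O(1)$.

For the last assertion, choose a recursive sequence $0=t_0<t_1<\dots$ with
$h(t_i)\ge2g(i)$ for $i\ge1$. Put $m(t):=m_0(t_{i+1})$ for $t_i\le t<t_{i+1}$. For
large $i$ we have $C(m_0(t_{i+1}))\le i$. Hence $2g(C(m(t)))\le h(t)$ for all but
finitely many $t$. \qed

\medskip
We turn to Theorem~\ref{th:hier}. The oracle will hide each set $T_j$ inside a larger
set. We construct it with effectively closed classes that are closed under adding
elements, a technique taken from \cite[Section~3]{gmn}. The additional difficulty
here is quantitative: a compressor must be defeated on a string of complexity
$k+O(1)$, although the part of the oracle that can no longer be altered may be much
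more complex.

Put $\lambda(j):=j+\beta(j)$. We regard an oracle as a set $S\subseteq\N\times\X$
with \emph{columns} $S_j:=\{y:(j,y)\in S\}$. Let $\PP_0$ be the effectively closed
class of all $S$ such that
\[
 T_j\subseteq S_j\quad\text{and}\quad|S_j|\le2^{\lambda(j)+1}\qquad\text{for all }j.
\]
A \emph{condition} is an effectively closed class $\PP\subseteq\PP_0$ which has the
following two properties for some $r\ge1$.
\begin{enumerate}
\item[(a)] Let $S\in\PP$ and $S\subseteq S'$. If every $j$ with $S'_j\ne S_j$
satisfies $j\ge r$ and $|S'_j|\le2^{\lambda(j)-r}$, then $S'\in\PP$.
\item[(b)] Some $S\in\PP$ satisfies $|S_j|\le2^{j+r}$ for all $j$.
\end{enumerate}
Both properties persist when $r$ is increased. The class $\PP_0$ is a condition with
$r=1$; in (b) take $S_j=T_j$.

\begin{lemma}\label{th:force}
For each condition $\PP$ and each oracle machine $\Gamma$ there is a constant $d$ with
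the following property. For every large $k$ there is a condition $\PP'\subseteq\PP$
such that, whenever $S\in\PP'$ and $\Gamma^S$ is a compressor,
$R_{\Gamma^S}(k+d)\ge\beta(k)-d$.
\end{lemma}
\begin{proof}
Fix $r$ for $\PP$. Let $k\ge2r+1$ and $n:=\beta(k)-2r-1\ge0$. The algorithms below
depend on $\PP$, $r$, $\Gamma$ and $\beta$, and are uniform in $k$. By the \emph{low
part} of a set we mean its restriction to the columns $j<k$. Let $\QQ$ be the class of
all $S\in\PP$ with $|S_j|\le2^{j+r}$ for all $j$. It is effectively closed and
nonempty. Let $\QQ_\ell$ be the effectively closed class of those $S\in\QQ$ whose low
part contains only strings of length less than $\ell$.

\emph{Step 1: bounding the low part.} Put $\ell_0:=0$. Given $\ell_i$, search for a
number $\ell_{i+1}>\ell_i$ such that the low part of every member of $\QQ$ contains a
string with length in $[\ell_i,\ell_{i+1})$. This property says that an effectively
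closed class is empty, so it is r.e. If $\QQ_{\ell_i}$ is empty, then the search
succeeds by compactness. If $\ell_i$ is defined, then every member of $\QQ$ has at
least $i$ elements in its low part, and so $i<2^{k+r}$. Hence the sequence has a last
defined term $\ell=\ell_i$, and $\QQ_\ell\ne\emptyset$. Writing $i$ with exactly $k+r$
binary digits, we see that the pair $(k,\ell)$ can be computed from a string of length
$k+r$.

\emph{Step 2: trials.} The members of $\QQ_\ell$ have at most $2^{k2^\ell}$ different
low parts. Put $m:=n+k2^\ell$. A \emph{trial} is a pair of finite sets
$E\subseteq W\subseteq\N\times\X$ such that
\begin{itemize}
\item $|E_j|\le2^{\lambda(j)-r-1}$ for all $j\ge k$, and
\item $\Gamma^E$ halts on all strings of length $m$, with distinct outputs, and in
doing so queries only elements of $W$.
\end{itemize}
The set of trials is r.e. A trial \emph{rejects} $y\in\Y^m$ if $|\Gamma^E(y)|\ge n$.
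There are only $2^n-1$ strings shorter than $n$, so a trial rejects at least one of
any $2^n$ distinct strings of length $m$. A trial \emph{fits} $S$ if
$S\cap W\subseteq E$ and the sets $S\cap W$ and $E$ have the same low part. This
depends on finitely many bits of $S$. Directly from the definition,
\begin{equation}\label{eq:fit}
 \begin{array}{c}
 \text{if $S\subseteq S'$ and these sets have the same low part,}\\
 \text{then every trial that fits $S'$ also fits $S$.}
 \end{array}
\end{equation}

\emph{Step 3: the first case.} Suppose that there are $2^n$ members of $\QQ_\ell$, not
necessarily distinct, which have the same low part and whose union $S^*$ is fitted by
no trial. For $j\ge k$ we have $|S^*_j|\le2^{n+j+r}\le2^{\lambda(j)-r-1}$. Applying (a)
to any of these members, we get $S^*\in\PP$. So $S^*$ belongs to the effectively
closed class
\[
 \PP':=\{S\in\PP:\text{no trial fits $S$, and }
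 |S_j|\le2^{\lambda(j)-r-1}\text{ for all }j\ge k\}.
\]
This class is a condition with parameter $\max(k,r+n+1)$: property (a) follows from
(a) for $\PP$ and \eqref{eq:fit}, and $S^*$ witnesses (b). If $\Gamma^S$ were a
compressor for some $S\in\PP'$, then the set $W$ of its queries on the inputs of length
$m$, together with $E:=S\cap W$, would form a trial that fits $S$. Thus $\Gamma^S$ is
a compressor for no $S\in\PP'$.

\emph{Step 4: the second case.} Suppose now that every such union is fitted by some
trial. For $y\in\Y^m$ consider the effectively closed class
\[
 \mathcal Z_y:=\{S\in\QQ_\ell:\text{no trial both fits $S$ and rejects $y$}\}.
\]
We claim that one of these classes is empty. If not, choose $S^{(y)}\in\mathcal Z_y$
for each $y$. By the choice of $m$, there are $2^n$ distinct strings $y$ for which the
sets $S^{(y)}$ have the same low part. Some trial fits the union of these sets, and by
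\eqref{eq:fit} it fits each of them. It also rejects one of these strings $y$, which
contradicts $S^{(y)}\in\mathcal Z_y$.

Since emptiness is r.e., from $k$ and $\ell$ we can compute a string $y$ with
$\mathcal Z_y=\emptyset$. By Step~1, $C(y)\le k+d$ for a constant $d$ that does not
depend on $k$. We may assume that $d\ge2r+1$.

Take any $S\in\QQ_\ell$. Some trial $(E,W)$ fits $S$ and rejects $y$. The set
$S^*:=S\cup E$ has the same low part as $S$, and $S^*\cap W=E$. For $j\ge k$,
\[
 |S^*_j|\le2^{j+r}+2^{\lambda(j)-r-1}\le2^{\lambda(j)-r},
\]
so $S^*\in\PP$ by (a). Put $\PP':=\{S'\in\PP:S'\cap W=E\}$. This is a condition for
every large enough parameter: (a) holds once the parameter exceeds $r$ and all column
numbers occurring in $W$, and $S^*$ witnesses (b) because $E$ is finite. For each
$S'\in\PP'$ we have $|\Gamma^{S'}(y)|=|\Gamma^E(y)|\ge n\ge\beta(k)-d$, as required.
\qed
\end{proof}

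\noindent\emph{Proof of Theorem~\ref{th:hier}.}
Let $\Gamma_1,\Gamma_2,\dots$ list all oracle machines, each of them infinitely often.
For $i=1,2,\dots$ apply Lemma~\ref{th:force} to $\PP_{i-1}$ and $\Gamma_i$. Call the
constant $d_i$, choose a large $k_i\ge i$ with $2d_i\le\log k_i$, and let $\PP_i$ be
the resulting condition. These classes are nested, compact and nonempty, so some $A$
belongs to all of them.

(i) Since $A\in\PP_0$, every string lies in some column of $A$. Order the strings of
each length by the first column in which they occur, breaking ties lexicographically.
Let $\psi(y)$ be the position of $y$, counted from $0$. This compressor is
$A$-computable. If $y\in T_k$, then its position is below
$\sum_{j\le k}2^{\lambda(j)+1}<2^{\lambda(k)+2}$. Hence
$R_\psi(k)\le\lambda(k)+2\le2\beta(k)+2$, and Lemma~\ref{th:comp}(i) applies.

(ii) Given $\phi$, take $\psi$ and $c$ from Lemma~\ref{th:comp}(ii). There are
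infinitely many $i$ with $\psi=\Gamma_i^A$, and for each of them
\[
 \NN_\phi(k_i+d_i+c,\delta,\epsilon)\ge R_\psi(k_i+d_i)-c\ge\beta(k_i)-d_i-c .
\]
For large $i$ we have $d_i+c\le\log k_i$. Since $\NN_\phi$ is nondecreasing in its
first argument, (ii) follows. \qed

\medskip
Finally, we note what is left open. We do not know whether the logarithmic loss in
Theorem~\ref{th:rand} is necessary, or whether the lower bound of
Theorem~\ref{th:hier} can be obtained for all large $k$. Also, Theorems~\ref{th:char}
and~\ref{th:hier} concern random samples. We have not characterized the oracles for
the setting in which a teacher chooses the sample.

\end{document}
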